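# Matrix Sketches and Approximation Schemes for Shadow-Dense Constraint Satisfaction Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fernandez de la Vega, Kannan, Karpinski and Vempala gave a polynomial-time approximation scheme (PTAS) for core-dense weighted MAX-$r$CSP. A core-dense instance with comparable degrees has $\Omega(n^r)$ constraints. For each fixed $r$ we give a deterministic PTAS for a class that contains all core-dense problems and has members with comparable degrees and only $n^{r/2+\delta}$ constraints. The class is defined by one condition on the *shadow* of the weight tensor, its marginal on $\lfloor r/2\rfloor+1$ indices. A scaled flattening of the shadow must have bounded Schatten $p$-norm, for a fixed $p<4$ if $r$ is odd and for any fixed $p<\infty$ if $r$ is even. The predicates are arbitrary. For $r=3$, this covers every instance whose shadow graph is regular with nontrivial normalized eigenvalues at most $n^{-1/4-\delta}$ in absolute value. Such instances need not have low-rank approximations, and we use a matrix-valued sketch instead. For odd $r$, the bound $4$ cannot be raised unless planted noisy $r$-XOR can be distinguished from random in polynomial time with $n^{r/2-\Omega(1)}$ equations.

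## 1 Introduction

Low-rank approximation solves a constraint satisfaction problem by showing that its objective depends, up to a small error, on a bounded number of linear functions of the assignment. In this paper we allow polynomially many linear functions, arrange them in a matrix, and measure error in the spectral norm. This still leaves only polynomially many cases to try, and it applies to instances that have no approximation of low rank.

Approximation schemes for dense problems go back to [AKK95, FK99]. The core-dense condition of [FKKV05] brought dense and metric problems under one theorem. Later schemes treat sparse arrays with a boundedness property [CCF10], graphs of low threshold rank [BRS11, OT15, AHRS25], cut pseudorandom graphs [BV19], splittable hypergraphs [AJT19], and random hypergraphs with $n^{r/2}/\epsilon^2$ edges and adversarial signs [DT23]. We come within a factor $n^\delta$ of this last density under a deterministic condition on the shadow alone.

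Fix $r\ge2$ and let $V=\{1,\dots,n\}$. An instance consists of a nonnegative symmetric tensor $A$ indexed by $V^r$, of total weight $W>0$, and a payoff $P_e:\{0,1\}^r\to[0,1]$ for each $e\in V^r$. The goal is to maximize
$$\mathrm{val}(x)=\sum_{e\in V^r}A_e\,P_e(x_{e_1},\dots,x_{e_r}),\qquad x\in\{0,1\}^n .$$
A weighted MAX-$r$CSP takes this form when the weight of each constraint is shared equally among the orderings of its variables. As usual, each constraint is assumed satisfiable. The optimum is then at least $2^{-r}W$, so additive error $\epsilon W$ suffices for a PTAS.

Let $D_i=\sum_{e:e_1=i}A_e$, $\bar D=W/n$ and $s=\lfloor r/2\rfloor$. The *shadow* $\partial A$ is obtained by summing $A$ over all but its first $s+1$ indices. For $r=3$ it is the weighted graph of pairs of variables that occur together.

**Definition 1.** *Let $B$ be the $n\times n^s$ matrix*
$$B_{i_0,(i_1,\dots,i_s)}=W^{(s-1)/2}\,\frac{(\partial A)_{i_0,\dots,i_s}}{\prod_{j=0}^s\sqrt{D_{i_j}+\bar D}} .$$
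*The* $p$-strength *of $A$ is $\|B\|_{S_p}$, the $\ell_p$ norm of the singular values of $B$. A real number $p\ge2$ is* admissible *if $r$ is even, or if $r$ is odd and $p<4$.*

A class of instances is *shadow-dense* if its $p$-strength is $O(1)$ for some fixed admissible $p$. The strength is found by one singular value decomposition. Our algorithm has two parts:

1. The objective of a shadow-dense instance is controlled by the spectral norm of a matrix that depends linearly on the assignment.
2. A polynomial-size list of assignments approximates all values of such a matrix.

In the precise statements, $\|\cdot\|$ is the spectral norm and implied constants depend only on $r$ and $p$. Running times omit a factor polynomial in the input length. Put $\pi_i=(D_i+\bar D)/2W$. For matrices $M_1,\dots,M_n$ and $f\in\mathbf R^n$, write $M(f)=\sum_i\pi_if_iM_i$.

**Theorem 1.** *Let $p$ be admissible, $c\ge 2$ and $0<\epsilon<1$. Given an instance of $p$-strength at most $c$, we can compute in polynomial time symmetric matrices $M_1,\dots,M_n$, of dimension $n^{O(1)}$ and norm at most $(c/\epsilon)^{O(1)}$, such that for all $x,x'\in\{0,1\}^n$,*
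$$|\mathrm{val}(x)-\mathrm{val}(x')|\le\big(\epsilon+\|M(x-x')\|\big)W .$$

**Lemma 2.** *Let $M_1,\dots,M_n$ be symmetric $d\times d$ matrices of norm at most $1$, and let $0<\eta<1/2$. In deterministic time $(2d)^{O(\eta^{-2}\log(1/\eta))}$ we can list boolean vectors so that every $x\in\{0,1\}^n$ has a listed $x'$ with $\|M(x-x')\|\le\eta$.*

Together they give the main result.

**Theorem 3.** *Let $p$ be admissible, $c\ge2$ and $0<\epsilon<1$. For instances of $p$-strength at most $c$, an assignment within $\epsilon W$ of the optimum can be found in deterministic time $n^{(c/\epsilon)^{O(1)}}$. In particular, every shadow-dense weighted MAX-$r$CSP has a deterministic PTAS.*

The *core-strength* of [FKKV05] is $W^{r-2}\sum_eA_e^2/\prod_j(D_{e_j}+\bar D)$, and a class is core-dense if this is $O(1)$. If all $D_i=O(\bar D)$ and $A$ has $m$ nonzero entries, the core-strength is $\Omega(n^r/m)$ by Cauchy–Schwarz. The next theorem shows that core-dense problems already fall under $p=2$, and gives a spectral test for other $p$.

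**Theorem 4.** *(i) The square of the $2$-strength is at most $2^{r-s-1}$ times the core-strength.*

*(ii) View $\hat A=n^{(s+1)/2}\,\partial A/W$ as an $n\times n^s$ matrix, and let $J$ have all entries $n^{-(s+1)/2}$. If $p\ge2$ and $\|\hat A-J\|\le n^{-1/p}$, then the $p$-strength is at most $2$.*

**Corollary 5.** *For every fixed $\delta>0$, there is a PTAS for weighted MAX-3CSP instances whose shadow graph is regular and has all nontrivial normalized eigenvalues at most $n^{-1/4-\delta}$ in absolute value.*

The corollary assumes nothing about how the edges of the shadow are grouped into triples. Section 6 gives instances satisfying it that have $n^{3/2+O(\delta)}$ constraints, are not splittable, and need rank $\Omega(n)$ for spectral approximation. To our knowledge, no earlier PTAS applies to them. That section also shows that, for odd $r$, a PTAS with $p>4$ would contradict the standard conjecture on noisy XOR.

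The case $p=4$ for odd $r$ remains open. Our class does not contain all splittable or low threshold rank instances, and the gain over earlier work is for $r\ge3$. We enlarge the class of [FKKV05] but do not improve its running time.

Several ingredients come from earlier work. The scaling by $D_i+\bar D$ is from [FKKV05]. Guessing a logarithmic sample and then solving a convex program is from [AKK95]. Nets obtained from matrix concentration appear in [BH15], and a related argument bounds two-query locally decodable codes [BRW08]. Joining constraints into long chains is an idea of Kothari and Manohar [KM24], who used it for locally correctable codes. The main new step is Lemma 6. It splits the leaves of a chain of constant length into two sets, each carrying little information about a variable in the middle.

## 2 Chains and the even-dimensional case

In this section we state the lemma on chains and prove it for even $r$. Most of the argument also serves for odd $r$. Throughout Sections 2 and 3, $p$ is admissible and the $p$-strength is at most $c$, where $c\ge2$.

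Let $\mu(e)=\frac12(A_e/W+n^{-r})$. This is a symmetric distribution on $V^r$ with marginal $\pi$. Let $\rho_j$ be the density of its marginal on $j$ indices with respect to $\pi^j$. The symbol $\mathbb E$ averages over independent vertices drawn from $\pi$.

A *kernel* $k(a,a')$ acts on $L^2(\pi)$ by $(kg)(a)=\mathbb E_{a'}k(a,a')g(a')$. We write $I$ for the kernel of the identity, $\mathbf 1$ for the constant kernel, and $\langle k,k'\rangle=\mathbb E_{a,a'}k(a,a')k'(a,a')$. Inequalities between kernels are entrywise. We use two scales of norms, both indexed by $[0,1]$:

- $\|k\|_{[\alpha]}$ is the Schatten $1/\alpha$-norm of the operator $k$. It increases with $\alpha$.
- $|k|_\gamma$ is the norm of $k$ in $L^{1/\gamma}(\pi^2)$. It decreases with $\gamma$.

The scales agree at index $1/2$, and in each the dual of index $\alpha$ is $1-\alpha$. For $G\subseteq V$, let $k_G$ equal $k$ on $G\times G$ and $0$ elsewhere. Passing to $k_G$ increases neither norm.

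We use two standard facts of complex interpolation [BL76; S05, Chapter 2]. First, suppose a bounded analytic family of kernels on a strip has norm at most $C_0$ at index $\alpha_0$ on the left boundary, and at most $C_1$ at index $\alpha_1$ on the right. Then, a fraction $\theta$ of the way across, its norm at index $(1-\theta)\alpha_0+\theta\alpha_1$ is at most $C_0^{1-\theta}C_1^\theta$. This holds in either scale. Second, if a linear map on complex kernels has norm at most $C$ for two pairs of input and output Schatten indices, the same holds for their convex combinations.

Define $T:L^2(\pi)\to L^2(\pi^s)$ by $(Tg)(\ell)=\mathbb E_a\rho_{s+1}(a,\ell)g(a)$, and put
$$N=T^*T,\qquad\beta=2/p .$$
In orthonormal bases, $T^*$ is $2^{(s-1)/2}B$ plus a rank-one matrix. The latter has norm at most $2^{(s-1)/2}$, because $\pi_i\ge1/2n$. Hence
$$\|N\|_{[\beta]}=\|T\|_{S_p}^2\le2^{s-1}(c+1)^2. \tag{1}$$

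### 2.1 Chains

Let $r\ge3$. A *chain* of half-length $h$ is generated as follows. Draw $a_0$ from $\pi$. For $i=1,\dots,2h+1$, draw $(\ell_i,a_i)\in V^{r-2}\times V$ with probability $\mu(\ell_i,a_{i-1},a_i)/\pi(a_{i-1})$. Every $a_i$ has law $\pi$, and the law of the chain is invariant under reversal.

The *root* $z$ is the first entry of $\ell_{h+1}$. The *leaves* are $a_0$, $a_{2h+1}$ and the entries of the $\ell_i$ other than the root. We color their positions as follows.

- The leaf $a_0$ is red.
- If $r$ is even, each of $\ell_1,\dots,\ell_h$ has $s-1$ red and $s-1$ blue entries.
- If $r$ is odd and $i\le h$, then $\ell_i$ has $s-1$ red and $s$ blue entries for odd $i$, and the reverse for even $i$.
- The right half is the mirror image of the left, with the colors exchanged.
- Of the $r-3$ leaves in $\ell_{h+1}$, exactly $s-1$ are red. The rest, at most $s-1$, are blue.

Let $Y$ and $Z$ be the tuples of red and blue leaves. Let $q^{\rm red}(z,Y)$ and $q^{\rm blue}(z,Z)$ be the densities of $(z,Y)$ and $(z,Z)$ with respect to powers of $\pi$.

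**Lemma 6.** *There is $h=h(r,p)$ such that, for every $0<\eta<1$, some $\Lambda\le(c/\eta)^{O(1)}$ satisfies*
$$\Pr[q^{\rm red}(z,Y)>\Lambda]\le\eta,\qquad\Pr[q^{\rm blue}(z,Z)>\Lambda]\le\eta .$$

We analyze one half of the chain, moving toward the root. For $0\le j\le r-2$ define
$$\Phi_j(k)(a,a')=\mathbb E_{\ell\in V^j}\,\mathbb E_{b,b'}\;\rho_{j+2}(a,\ell,b)\,\rho_{j+2}(a',\ell,b')\,k(b,b').$$
This map preserves entrywise order and positive semidefiniteness. The symmetry of $\mu$ and the definition of $N$ give
$$\langle\Phi_j(k),k'\rangle=\langle k,\Phi_j(k')\rangle,\qquad\Phi_{s-1}(I)=\Phi_s(\mathbf 1)=N,\qquad\operatorname{tr}\Phi_{s-1}(k)=\langle N,k\rangle. \tag{2}$$

Fix a color and sets $G_1,\dots,G_h\subseteq V$. Condition on $a_i=a$, and consider the leaves of this color among $a_0,\ell_1,\dots,\ell_i$. Let $u_i(a,\cdot)$ be the density of their law, restricted to the event that $a_j\in G_j$ for all $1\le j\le i$ and not renormalized. Put
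$$k_i(a,a')=\mathbb E_y\,u_i(a,y)u_i(a',y).$$
This kernel is nonnegative and positive semidefinite. If $\ell_i$ has $j$ entries of the given color, the Markov property gives
$$u_i(a,(y,\ell))=1_{G_i}(a)\,\mathbb E_b\,\rho_{j+2}(a,\ell,b)u_{i-1}(b,y).$$
Therefore
$$k_i=\Phi_j(k_{i-1})_{G_i},\qquad k_0^{\rm red}=I,\qquad k_0^{\rm blue}=\mathbf 1. \tag{3}$$

Given $0<\delta<1$, call a quantity *moderate* if it is at most $(c/\delta)^{O(1)}$.

**Lemma 7.** *There is $h=h(r,p)$ with the following property. For every $0<\delta<1$, there are sets $G_i$ with $\pi(G_i)\ge1-3\delta$ and a moderate $C$ such that $k_h^{\rm red}\le C\mathbf 1$, and*
$$k_h^{\rm blue}\le C\mathbf 1\quad(r\text{ even}),\qquad k_h^{\rm blue}\le CN\quad(r\text{ odd}).$$

*Proof of Lemma 6 from Lemma 7.* Call a chain good if $a_i,a_{2h+1-i}\in G_i$ for all $1\le i\le h$. This fails with probability at most $6h\delta$. Fix a color, with density $q$ and with $j$ leaves in $\ell_{h+1}$. Let $\tilde q$ be the part of $q$ contributed by good chains.

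The two halves are independent given the middle edge. Since their colors are exchanged, one contributes $k_h^{\rm red}$ and the other $k_h^{\rm blue}$. Thus
$$\mathbb E\,\tilde q^{\,2}=\mathbb E\,\rho_{j+3}(z,\ell,a,b)\,\rho_{j+3}(z,\ell,a',b')\,k_h^{\rm red}(a,a')\,k_h^{\rm blue}(b,b')\le C\operatorname{tr}\Phi_j(k_h^{\rm blue}).$$
For even $r$, the right side is at most $C^2\,\mathbb E\rho_{j+1}^2\le C^2\,\mathbb E\rho_s^2\le C^2\|T\|^2$, by Jensen's inequality and $\rho_s=T1$. For odd $r$ we have $j=s-1$ and $\beta>1/2$. By (2), the right side is then at most $C^2\langle N,N\rangle\le C^2\|N\|_{[\beta]}^2$. In both cases it is moderate by (1).

The set $\{q>\Lambda\}$ has product measure at most $1/\Lambda$. So Cauchy–Schwarz gives
$$\Pr[q>\Lambda]\le6h\delta+(\mathbb E\,\tilde q^{\,2}/\Lambda)^{1/2}.$$
Take $\delta=\eta/12h$ and $\Lambda\ge4\,\mathbb E\,\tilde q^{\,2}/\eta^2$ for both colors. $\square$

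### 2.2 Even $r$

A step that reveals only $s-1$ leaves of a color raises the Schatten index of its kernel by $\beta$. This is true for either parity of $r$.

**Lemma 8.** *For $0\le\alpha\le1$, we have $\|\Phi_{s-1}(k)\|_{[\min(1,\alpha+\beta)]}\le\|N\|_{[\beta]}\,\|k\|_{[\alpha]}$.*

*Proof.* We have $\Phi_{s-1}(k)=T^*(I^{\otimes(s-1)}\otimes k)T$, so Hölder's inequality for Schatten norms gives the case $\alpha=0$. Duality and (2) give the case $\alpha=1-\beta$. Interpolation gives the values in between, and monotonicity gives the rest. $\square$

*Proof of Lemma 7 for even $r$.* Take $h=\lceil1/\beta\rceil$ and $G_i=V$ for $i<h$. Both initial kernels have spectral norm $1$, and every step applies $\Phi_{s-1}$. By Lemma 8, the kernel $\Phi_{s-1}(k_{h-1})$ has trace at most $\|N\|_{[\beta]}^h$ for both colors.

Let $G_h$ consist of the vertices at which both diagonals are at most $C=\|N\|_{[\beta]}^h/\delta$. Markov's inequality gives $\pi(G_h)\ge1-2\delta$. Positive semidefiniteness then bounds every entry on $G_h\times G_h$ by $C$. $\square$

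## 3 The odd-dimensional case

For odd $r$, each color alternates between $\Phi_{s-1}$ and $\Phi_s$. We show that $\Phi_s$ costs $1-\beta$ in the index. Two steps then gain $2\beta-1$, which is positive exactly when $p<4$.

The cost of $\Phi_s$ is measured in entrywise norms, so we must pass between the two scales. This is possible after discarding a few vertices. The next lemma is a variant of Russo's Hausdorff–Young inequality for integral operators [R77].

**Lemma 9.** *Let $1/2\le\alpha\le1$ and $0<\delta<1$.*

*(a) If $k$ is positive semidefinite, some $G$ with $\pi(G)\ge1-\delta$ satisfies $|k_G|_{1-\alpha}\le\|k\|_{[\alpha]}/\delta$.*

*(b) If $k$ is symmetric and nonnegative, some $G$ with $\pi(G)\ge1-\delta$ satisfies $\|k_G\|_{[1-\alpha]}\le|k|_\alpha/\delta$.*

*Proof.* In each part, scale $k$ so that its norm on the right is $1$.

(a) Write $k(a,a')=\sum_i\lambda_i\phi_i(a)\phi_i(a')$ with $\lambda_i>0$ and orthonormal $\phi_i$. The function $\sum_i\lambda_i^{1/\alpha}\phi_i(a)^2$ has mean $1$. Let $G$ be the set where it is at most $1/\delta$. Consider the family
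$$\sum_i\lambda_i^{\zeta/\alpha}\phi_i(a)\phi_i(a'),$$
restricted to $G\times G$. For $\operatorname{Re}\zeta=1/2$ its $L^2$ norm is at most $1$. For $\operatorname{Re}\zeta=1$ its entries are at most $1/\delta$ in modulus, by Cauchy–Schwarz. Interpolate at $\zeta=\alpha$.

(b) Let $G=\{a:\mathbb E_{a'}k(a,a')^{1/\alpha}\le1/\delta\}$. Consider the entrywise powers $k(a,a')^{\zeta/\alpha}$ on $G\times G$, keeping zero entries zero. For $\operatorname{Re}\zeta=1/2$ the Schatten $2$-norm is at most $1$. For $\operatorname{Re}\zeta=1$ every row and column has mean modulus at most $1/\delta$, so the spectral norm is at most $1/\delta$ by Schur's test. Interpolate at $\zeta=\alpha$.

In both parts $\pi(G)\ge1-\delta$ by Markov's inequality. $\square$

Since $\beta>1/2$, part (a) and (1) provide a set $G^*$ with $\pi(G^*)\ge1-\delta$ for which $\nu=|N_{G^*}|_{1-\beta}$ is moderate.

**Lemma 10.** *If $k\ge0$ is supported on $G^*\times G^*$ and $0<\gamma<\beta$, then*
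$$|\Phi_s(k)_{G^*}|_{\gamma+1-\beta}\le\nu\,|k|_\gamma .$$

*Proof.* Let $k'\ge0$ be supported on $G^*\times G^*$. Then $\langle k',\Phi_s(k)\rangle$ is the integral of $k'(a,a')k(b,b')$ against the nonnegative density
$$\mathbb E_\ell\,\rho_{s+2}(a,\ell,b)\rho_{s+2}(a',\ell,b').$$
The marginals of this density on $(a,a')$ and on $(b,b')$ both equal $N$. With $\theta=\gamma/\beta$, two applications of Hölder's inequality give
$$\begin{aligned}\langle k',\Phi_s(k)\rangle&\le\langle N,k^{1/\theta}\rangle^\theta\,\langle N,k'^{\,1/(1-\theta)}\rangle^{1-\theta}\\&\le\nu\,|k^{1/\theta}|_\beta^\theta\;|k'^{\,1/(1-\theta)}|_\beta^{1-\theta}=\nu\,|k|_\gamma\,|k'|_{\beta-\gamma},\end{aligned}$$
where the powers are entrywise. The lemma follows by duality. $\square$

*Proof of Lemma 7 for odd $r$.* For odd $i$ put
$$\alpha_i=\min\{1,\ \beta+(i-1)(\beta-\tfrac12)\},$$
and let $h$ be the first odd $i$ with $\alpha_i=1$. We choose the sets so that, for each odd $i\le h$ and some moderate $C_i$,
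$$G_i\subseteq G^*,\qquad|k_i^{\rm red}|_{1-\alpha_i}\le C_i,\qquad k_i^{\rm blue}\le C_iN. \tag{4}$$
At $i=h$ this is the lemma. For $i=1$, take $G_1=G^*$. Both kernels then equal $N_{G^*}$ by (2) and (3), so (4) holds. Now assume (4) for an odd $i<h$.

*Step $i+1$.* The red kernel receives $\Phi_s$. Put $\gamma'=\max\{\frac12,\,2-\alpha_i-\beta\}$, which is less than $1$. Lemma 10 with $\gamma=1-\alpha_i$ shows that $|\Phi_s(k_i^{\rm red})_{G^*}|_{\gamma'}$ is moderate. By Lemma 9(b), restricting further to a set $G'$ makes its Schatten norm at index $1-\gamma'$ moderate.

The blue kernel receives $\Phi_{s-1}$. By (2), the result has trace at most $C_i\langle N,N\rangle$, which is moderate. By Lemma 9(a) with $\alpha=1$, its entries are moderate after restriction to a set $G''$. Put $G_{i+1}=G^*\cap G'\cap G''$.

*Step $i+2$.* The red kernel receives $\Phi_{s-1}$. By Lemma 8, the result has moderate Schatten norm at index
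$$\min\{1,\ 1-\gamma'+\beta\}=\min\{1,\ \tfrac12+\beta,\ \alpha_i+2\beta-1\}=\alpha_{i+2}.$$
Let $G_{i+2}$ be the intersection of $G^*$ with the set given by Lemma 9(a). This yields the red bound in (4).

The blue kernel receives $\Phi_s$. Since $k_{i+1}^{\rm blue}\le C\mathbf 1$ for a moderate $C$, we get $k_{i+2}^{\rm blue}\le C\Phi_s(\mathbf 1)=CN$.

Each $G_i$ is an intersection of at most three sets of measure at least $1-\delta$. There are $h=O(1)$ steps, so all bounds remain moderate. $\square$

## 4 Listing assignments via sampling

We now prove Lemma 2, using two concentration bounds for symmetric $d\times d$ matrices.

- [GLSS18, Theorem 1.2] Attach matrices of norm at most $1$, summing to zero, to the vertices of a regular graph whose nontrivial normalized eigenvalues have modulus at most $\lambda$. For $0<u<1$, their average along a stationary walk of $t$ vertices has norm at least $u$ with probability at most $2d\exp(-\Omega((1-\lambda)u^2t))$.
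- [T12, Theorem 1.3] If the $X_j$ are independent with mean zero and $\|X_j\|\le b_j$, then $\Pr[\|\sum_jX_j\|\ge u]\le2d\exp(-u^2/(8\sum_jb_j^2))$.

Let $H$ be an explicit constant-degree expander [GG81] with $O(n/\eta)$ vertices, and at least $10n/\eta$ of them. Label its vertices by elements of $V$ so that the distribution of labels is within $\eta/10$ of $\pi$ in $\ell_1$.

> **Listing assignments**
>
> Set $t=\lceil C_0\eta^{-2}\log(2d)\rceil$ for a large absolute constant $C_0$, and $L=\lceil4/\eta\rceil$. Call $i$ *heavy* if $\pi_i>1/t$. Greedily divide the other variables into at most $t+1$ blocks, each of measure at most $2/t$.
>
> 1. For every walk of $t$ vertices in $H$, with labels $z_1,\dots,z_t$, and every $b\in\{0,1\}^t$, form $\hat M=\frac1t\sum_jb_jM_{z_j}$.
> 2. For every such $\hat M$ and every boolean setting of the heavy variables, find an extension $y\in[0,1]^n$ that minimizes $\|M(y)-\hat M\|$ to within $\eta/10$.
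> 3. For every such $y$ and every choice of one threshold from $\{1/L,2/L,\dots,1\}$ per block, list the following vector $x'$. It agrees with $y$ on the heavy variables. Elsewhere, $x'_i=1$ exactly when $y_i$ is at least the threshold of its block.

The list is short because $t$ is logarithmic in $d$ and each choice above is described by $O(t\log L+\log n)$ bits. Step 2 minimizes a Lipschitz convex function over a cube, which takes polynomial time. This gives the stated running time.

*Proof of Lemma 2.* Fix $x\in\{0,1\}^n$. Apply the first bound to the matrices $x_zM_z$, centered and halved. It shows that some walk, with $b_j=x_{z_j}$, gives $\|\hat M-M(x)\|\le\eta/5$. Take this $\hat M$ and set the heavy variables as in $x$. Then $x$ is feasible in Step 2, so
$$\|M(y-x)\|\le\eta/5+\eta/10+\eta/5=\eta/2 .$$

Now choose the thresholds independently and uniformly, and let $\bar y$ be the expectation of $x'$. Each coordinate of $\bar y-y$ is at most $1/L$ in absolute value, so $\|M(\bar y-y)\|\le\eta/4$.

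The matrix $M(x'-\bar y)$ is a sum of independent centered terms, one for each block. Each has norm at most the measure of its block, and the squares of these measures sum to at most $2/t$. By the second bound,
$$\Pr\big[\|M(x'-\bar y)\|\ge\eta/4\big]\le2d\,e^{-\eta^2t/256}<1.$$
Hence some listed $x'$ has $\|M(x-x')\|\le\eta$. $\square$

## 5 Approximation schemes for shadow-dense MAX-$r$CSP's

It remains to turn chains into matrices. The red leaves will index the rows and the blue leaves the columns.

*Proof of Theorem 1.* Expand each payoff over its $2^r$ input patterns, and change $x$ to $x'$ in one of the $r$ positions at a time. Recall that $\mu$ is symmetric and $A_e/W\le2\mu(e)$. It follows that $(\mathrm{val}(x)-\mathrm{val}(x'))/2W$ is a signed sum of $r2^r$ terms
$$F=\sum_e\mu(e)\,w(e)\,f(e_1)\,g_2(e_2)\cdots g_r(e_r).$$
Here $f=x-x'$ and $|g_j|\le1$. The function $w:V^r\to[0,1]$ depends on the instance and the term, but not on $x$ or $x'$. We build matrices for each $w$.

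Suppose first that $r\ge3$. Define the kernel
$$U(a,b)=\mathbb E_{v\in V^{r-2}}\,\rho_r(v,a,b)\,w(v,a,b)\,f(v_1)\prod_{j=2}^{r-2}g_j(v_j).$$
Then $F=\langle g_{r-1},Ug_r\rangle$ in $L^2(\pi)$, and $|Ug_r|\le1$ pointwise. Let $h$ be as in Lemma 6 and put $K=2h+2$. Cauchy–Schwarz, followed by Jensen's inequality for the spectral measure of $U^*U$, gives
$$F^K\le\langle g_r,(U^*U)^{h+1}g_r\rangle=\langle Ug_r,\ U(U^*U)^hg_r\rangle .$$
Expand the $2h+1$ factors of $U(U^*U)^h$. The result is an expectation over a chain:
$$F^K\le\mathbf E_{\rm chain}\big[\omega\,f(z)\,\phi(Y)\,\psi(Z)\big], \tag{5}$$
where
$$\omega=\prod_{i\text{ odd}}w(\ell_i,a_{i-1},a_i)\prod_{i\text{ even}}w(\ell_i,a_i,a_{i-1}).$$
The functions $\phi$ and $\psi$ collect the factors at the red and blue leaves, and are bounded by $1$ in absolute value.

For a value $\eta$ chosen below, let $\Lambda\ge1$ be the least power of two that satisfies the two inequalities of Lemma 6. Let $q(z,Y,Z)$ be the joint density of the root and all leaves. Define an operator between the $L^2$ spaces of blue and red tuples by the kernel
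$$M_z(Y,Z)=q(z,Y,Z)\;\mathbf E_{\rm chain}[\omega\mid z,Y,Z]\;1\big[q^{\rm red}(z,Y)\le\Lambda,\ q^{\rm blue}(z,Z)\le\Lambda\big].$$
Both $\Lambda$ and these kernels are computed by enumerating the $n^{O(1)}$ chains. They do not depend on $x$ or $x'$.

Every row and column of $M_z$ is nonnegative with mean at most $\Lambda$, so $\|M_z\|\le\Lambda$ by Schur's test. The indicator removes chains of total probability at most $2\eta$. Since $\phi$ and $\psi$ have $L^2$ norm at most $1$, (5) gives
$$F^K\le2\eta+\|M(f)\|. \tag{6}$$

For $r=2$, take $U=\rho_2w$, $h=\lceil p/4\rceil$ and $K=2h$. Then $F^K\le\langle f,(UU^*)^hf\rangle$. This has the form (5) for a path $a_0,\dots,a_{2h}$, with $z=a_0$, $Y=a_{2h}$ and $Z$ empty. The density of $(z,Y)$ is the kernel of $N^h$, whose mean square is at most $\|T\|_{S_p}^{4h}$. The conclusion of Lemma 6 follows by Markov's inequality, and (6) follows as before.

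Finally, put $R=r2^{r+1}$, $\tau=\epsilon/4R$ and $\eta=\tau^K/2$. By (6),
$$|F|\le\tau+\tau^{1-K}F^K\le2\tau+\tau^{1-K}\|M(f)\|.$$
Write each $M_z$ in orthonormal bases and replace it by $\begin{pmatrix}0&M_z\\M_z^T&0\end{pmatrix}$. Take the direct sum over the $r2^r$ functions $w$, and multiply by $R\tau^{1-K}$. The resulting matrices have norm $(c/\epsilon)^{O(1)}$ and satisfy the required inequality with $\epsilon/2$ in place of $\epsilon$. The remaining $\epsilon/2$ absorbs the rounding of their entries to rationals. $\square$

*Proof of Theorem 3.* Apply Theorem 1 with $\epsilon/2$, and let $2\le Q\le(c/\epsilon)^{O(1)}$ bound the norms of the matrices. Apply Lemma 2 to the $M_i/Q$ with $\eta=\epsilon/2Q$. For an optimal $x$, the list contains $x'$ with $\|M(x-x')\|\le\epsilon/2$, and hence $\mathrm{val}(x')\ge\mathrm{val}(x)-\epsilon W$. Output the best listed assignment. $\square$

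### 5.1 Bisection

The scheme extends to the global constraint $\sum_ix_i=n/2$. Append to $M_i$ the diagonal entry $1/(n\pi_i)\le2$. For an optimal bisection $x$, the list now contains an $x'$ that is within $\epsilon W$ of $x$ in value and satisfies $|\sum_ix'_i-n/2|\le\epsilon n/2$.

Balance each listed vector by flipping the variables of least degree on its larger side. For $x'$, these have total degree at most $\epsilon W$, so the value changes by at most $r\epsilon W$. For $n\ge4r$, a random bisection satisfies each constraint with probability at least $4^{-r}$. Thus we again obtain a PTAS for shadow-dense instances.

## 6 Shadow-dense tensors

*Proof of Theorem 4.* (i) Apply the inequality $(\sum u_i)^2/\sum v_i\le\sum u_i^2/v_i$ to the sum over the last $r-s-1$ indices. Since $\sum_i(D_i+\bar D)=2W$, we get
$$\|B\|_{S_2}^2\le W^{s-1}(2W)^{r-s-1}\sum_e\frac{A_e^2}{\prod_j(D_{e_j}+\bar D)},$$
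which is the claim.

(ii) Since $D_i+\bar D\ge W/n$, the matrix $B$ is $\hat A$ multiplied on each side by a diagonal contraction. The matrix $J$ has rank one and norm one, and $\hat A-J$ has rank at most $n$. Hence $\|B\|_{S_p}\le1+n^{1/p}\|\hat A-J\|\le2$. $\square$

In [FKKV05] the tensor is indexed by the $2n$ literals. Summing it over sign patterns gives a tensor in our form, where $P_e$ records each pattern's share of the weight. The quantities $D_i+\bar D$ of two complementary literals add up to that of their variable. By the inequality used in (i), this conversion does not increase the core-strength. So Theorem 3 covers every core-dense class in the sense of that paper.

*Proof of Corollary 5.* For $r=3$ and a regular shadow, $\hat A$ is the normalized adjacency matrix of the shadow. Thus $\|\hat A-J\|\le n^{-1/4-\delta}$. Apply Theorems 4(ii) and 3 with $p=\max\{2,\,4/(1+4\delta)\}<4$. $\square$

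### 6.1 Instances without low-rank approximations

Fix $0<\delta<1/6$ and let $V=\mathbf F_3^k$, with $n=3^k$ large. Choose $\lceil n^{1/2+3\delta}\rceil$ distinct directions at random, and take all affine lines in these directions as the triples. There are $\Theta(n^{3/2+3\delta})$ of them.

The shadow is a Cayley graph. Its eigenvalue at a nontrivial character $\chi$ is the average of $\operatorname{Re}\chi$ over the chosen directions, which has expectation $-1/(n-1)$. By Hoeffding's inequality and a union bound, with high probability all these eigenvalues are at most $n^{-1/4-\delta}$ in absolute value. So Corollary 5 applies, whatever the predicates.

Two points lie on at most one line. The graph joining each vertex to the pairs that complete it to a triple therefore has $n$ components. Its threshold rank is $n$, while splittability [AJT19] asks for this rank to be small. Low-rank approximation fails too. Up to a constant factor, the scaled tensor is the form $\mathcal A(f,g,g')$ that averages $f(a)g(b)g'(b')$ over ordered edges $(a,b,b')$. We use the norm of $L^2$ under the uniform distribution, so that $\mathcal A(1,1,1)=1$.

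**Proposition 11.** *If a sum of $t$ rank-one forms differs from $\mathcal A$ by at most $1/2$ on all triples of unit vectors, then $t\ge(n-1)/200$.*

*Proof.* The functions $u=\sqrt2\operatorname{Re}\chi$, one for each conjugate pair of nontrivial characters, are $(n-1)/2$ orthonormal vectors. The points of a line sum to zero, so $\mathcal A(u,u,u)=1/\sqrt2$.

Let $\Pi$ project onto the span of the first factors of the $t$ forms. Then $\mathcal A(u-\Pi u,u,u)\le1/2$. Since $|u|\le\sqrt2$, we also have $\mathcal A(\Pi u,u,u)\le2\|\Pi u\|$. So $\|\Pi u\|>1/10$ for every $u$, and $t\ge\sum_u\|\Pi u\|^2\ge(n-1)/200$. $\square$

### 6.2 Random hypergraphs and the exponent 4

**Proposition 12.** *Fix $0<\gamma\le1$ and $p>2/\gamma$. A hypergraph with $m=\lceil n^{s+\gamma}\rceil$ independent uniformly random $r$-element edges has $p$-strength at most $2$ with probability $1-o(1)$.*

*Proof.* The matrix Bernstein inequality [T12, Theorem 1.6] concerns independent centered $d_1\times d_2$ matrices $X_i$ of norm at most $b$. Suppose the expectations of $\sum X_iX_i^T$ and $\sum X_i^TX_i$ have norm at most $v$. Then
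$$\Pr\Big[\big\|\sum X_i\big\|\ge u\Big]\le(d_1+d_2)\exp\Big(-\frac{u^2}{2v+2bu/3}\Big).$$

Order each edge at random. Then $\hat A$ is an average of $r!$ matrices. Each is a sum of $m$ independent matrices with a single nonzero entry, equal to $n^{(s+1)/2}/m$. After centering, we may take $b=2n^{-\gamma}$ and $v=n^{-\gamma}$.

Only an $O(1/n)$ fraction of tuples have repeated entries, so the expectation of $\hat A$ is within $O(n^{-1/2})$ of $J$ in Frobenius norm. Hence $\|\hat A-J\|=O(n^{-\gamma/2}\sqrt{\log n})$ with probability $1-o(1)$, and Theorem 4(ii) applies. $\square$

For either parity of $r$ and every small fixed $\delta>0$, random hypergraphs with $n^{r/2+\delta}$ edges are therefore shadow-dense with high probability. Their degrees are comparable by the Chernoff bound.

**Corollary 13.** *Let $r\ge3$ be odd and $p>4$. Suppose MAX-$r$CSP has a PTAS on instances of $p$-strength at most $2$. Then, for some $\delta>0$, a polynomial-time algorithm distinguishes with probability $1-o(1)$ between two kinds of random $r$-XOR systems with $\lceil n^{r/2-\delta}\rceil$ equations: those with uniform right-hand sides, and those whose right-hand sides agree with a hidden assignment independently with probability $0.9$.*

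*Proof.* Choose $2/p<\gamma<1/2$ and put $\delta=1/2-\gamma$. By Proposition 12, both kinds of system have $p$-strength at most $2$ with high probability. Since $m/n\to\infty$, Hoeffding's inequality and a union bound show that the optimum is at most $(1/2+o(1))m$ in the first case. It is at least $(0.9-o(1))m$ in the second. A PTAS separates the two. $\square$

Such a distinguisher is conjectured not to exist; see [FPV15, KMOW17, M26] for the evidence. Under that conjecture, $p=4$ is the only exponent in $[2,\infty)$ for which the existence of a PTAS remains undecided when $r$ is odd.
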